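# Local superlinear convergence of decentralized gradient descent with constant, Hessian-tuned gains

Claude

*Autonomous unpublished manuscript*

Let $n\ge2$ agents be linked by a connected undirected network, and let them seek the solution of

$$\min_{y\in\mathbb R^p}\ \sum\nolimits_{i=1}^n f_i(y). \tag{1}$$

Only agent $i$ can evaluate the smooth, strongly convex function $f_i$, and messages travel only along edges. We measure convergence per communication round.

Xu et al. [1] applied the optimal control method of [2] to a penalized form of (1). Their algorithm, DOAOC, is superlinear in its outer iterations whenever it converges, but outer iteration $k$ uses $k+1$ rounds. When the number of rounds is capped at $K$, they prove a linear rate, and $K=1$ gives decentralized gradient descent (DGD). Other superlinear methods spread second-order information through the whole network [3] or let the number of consensus steps grow [4]. The key step in [1] is to replace a dense inverse by a scalar step size. A separate matrix step size, or *gain*, at each agent would be equally local. We ask how fast DGD can become with such gains.

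This is an inverse eigenvalue problem. The closest result we know is Friedland's theorem [5]: a matrix with nonzero principal minors can be given any spectrum by multiplication with a *complex* diagonal matrix. It fails for real diagonal matrices. Wang [6] obtained real decentralized pole assignment for *generic* systems, which does not cover a prescribed sparse Hessian. Finite termination is also known for consensus with stored histories or time-varying weights [7, 8], and for Schwarz methods on strips [9].

This study makes four contributions.

(i) For the penalized problem on any connected network, constant real gains that make DGD locally superlinear exist if and only if $p\ge2$. They are tuned to the Hessian at the solution. The iteration itself uses one gradient and one exchange per round, and no memory.

(ii) We prove a real counterpart of Friedland's theorem: $2\times2$ blocks suffice for every matrix with positive definite symmetric part. This gives gains with $O(p)$ entries per agent, at the price of one private scalar when $p$ is odd.

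(iii) On trees, and on any connected network when the penalty parameter is small, full local gains square the error every $2n$ rounds, whatever the value of $p$. This assumes Lipschitz Hessians and the same extra scalar for odd $p$. On paths, the number $2n$ is optimal within a factor of two.

(iv) Smooth time-invariant adaptation cannot replace the tuning, in a sense made precise below, unless every agent computes $p$ Hessian–vector products per iteration.

**Problem reformulation.** Let $W=(w_{ij})$ be symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $i=j$ or the two agents are adjacent. Put $N=np$. Following [1], for $\lambda>0$ we minimize

$$F(x)=\sum\nolimits_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^\top\big((I_n-W)\otimes I_p\big)x,\qquad x\in\mathbb R^N. \tag{2}$$

**Assumption 1.** Each $f_i$ is $C^2$, and $mI\preceq\nabla^2f_i\preceq MI$ everywhere, with $m>0$.

**Assumption 2.** Each $\nabla^2f_i$ is $L$-Lipschitz.

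Under Assumption 1, $mI\preceq\nabla^2F\preceq aI$ with $a=M+2/\lambda$. We write $x_*$ for the minimizer of $F$ and set $H=\nabla^2F(x_*)$.

An iteration is *locally superlinear* if there are numbers $\epsilon_k$ with $\epsilon_k^{1/k}\to0$ such that $\|x_k-x_*\|\le\epsilon_k\|x_0-x_*\|$ for all $x_0$ in a neighborhood of $x_*$. This is R-superlinear convergence. It is *$\nu$-step quadratic* if $\|x_{k+\nu}-x_*\|\le c\|x_k-x_*\|^2$ for a constant $c$ independent of $k$ and $x_0$.

**Distributed optimization via constant local gains.** Give agent $i$ a fixed matrix $D_i\in\mathbb R^{p\times p}$ and consider

$$x^i_{k+1}=x^i_k-D_i\Big(\nabla f_i(x_k^i)+\frac1\lambda\sum\nolimits_j w_{ij}(x_k^i-x_k^j)\Big). \tag{3}$$

Equivalently, $x_{k+1}=x_k-D\nabla F(x_k)$ with $D=\operatorname{diag}(D_1,\dots,D_n)$. Ordinary DGD has $D_i=\eta I$.

**Theorem 1.** *Let Assumption 1 hold. If $p\ge2$, there are real gains, depending only on $H$, for which (3) is locally superlinear. With these gains, (3) is $N$-step quadratic under Assumption 2. If the $f_i$ are quadratic, it reaches $x_*$ in $N$ rounds from every starting point.*

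*If $p=1$, or if all the $D_i$ are symmetric, then (3) is not locally superlinear.*

The proof shows that, for every symmetric positive definite $H$ and every partition into blocks of size at least two, some real block-diagonal $D$ makes $I-DH$ nilpotent. No genericity assumption is needed. The details are in Appendixes A–C.

**Remark 1.** These are existence results. The gains depend on the Hessians of all agents, and we do not claim that they can be computed efficiently. Gains and transients may be large, and the region of convergence may be small. In particular, there is no conflict with lower bounds for methods that start without knowledge of the objective.

**Variants of the iteration and their convergence analysis.** For odd $p$, we define a *padded* version of (3). Each agent appends a scalar $s^i$ to its variable and adds $m(s^i)^2/2$ to its cost. This scalar is not penalized or transmitted. The gains then have even order $p+1$, and $H$ and $N$ refer to the enlarged problem.

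Our first variant uses very sparse gains, which come from the following matrix theorem.

**Theorem 2.** *Let $H\in\mathbb R^{N\times N}$ satisfy $H+H^\top\succ0$. Every real monic polynomial of degree $N$ equals $\det(zI-DH)$ for some block-diagonal $D$ with real normal $2\times2$ blocks, together with one real $1\times1$ block if $N$ is odd. For a fixed polynomial, all such $D$ are bounded uniformly over compact sets of such $H$.*

Thus a block structure allows every real characteristic polynomial for every such $H$ exactly when at most one block has odd size. Indeed, for $H=I$, two odd blocks force two real eigenvalues.

Taking the polynomial $(z-1)^N$ gives gains with $O(p)$ entries per agent. Their uniform bound also removes the need to know $x_*$ in advance.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and pad if $p$ is odd. Let $H_0,H_1,\dots$ be symmetric with spectra in $[m,a]$. During rounds $jN,\dots,(j+1)N-1$, use gains given by Theorem 2 for $H_j$ and $(z-1)^N$. Then $e_k=x_k-x_*$ satisfies*

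$$\|e_{(j+1)N}\|\le c\big(\|H_j-H\|+L\|e_{jN}\|\big)\|e_{jN}\|, \tag{4}$$

*where $c$ depends only on $N,m,a$. In particular, convergence is locally superlinear if $H_j=\nabla^2F(x_{\tau_jN})$ for a fixed schedule with $\tau_j\le j$ and $\tau_j\to\infty$.*

Each retuning requires collecting the Hessians, but the retunings may be arbitrarily rare.

**Remark 2.** Theorem 2 also applies to the unpenalized problem (1). Let $\mathcal B$ be the signed edge–node incidence matrix of a spanning tree, tensored with $I_p$. Introduce edge variables $\mu$, and put

$$r=(\nabla f_i(x^i))_{i=1}^n+\mathcal B^\top\mu,\qquad \Phi(x,\mu)=\big(r,\,-\mathcal B(x-r/M)\big).$$

The unique zero of $\Phi$ has every $x^i$ equal to the solution of (1). Under Assumption 1, the iteration $(x,\mu)\leftarrow(x,\mu)-D\Phi(x,\mu)$ is locally superlinear for a suitable constant $D$ with $2\times2$ blocks. Node and edge variables are padded when $p$ is odd. If both endpoints store each edge variable, one exchange of $x^i-r^i/M$ per iteration suffices.

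Theorem 2, Corollary 1 and Remark 2 are proved in Appendix D. The second variant uses full gains to remove $p$ from the number of rounds.

**Theorem 3.** *Let Assumption 1 hold, and pad if $p$ is odd. There is $\lambda_0>0$, depending only on $W$ and $M$, with the following property. If the network is a tree or $\lambda\le\lambda_0$, some real local gains satisfy*

$$(I-DH)^{2n}=0. \tag{5}$$

*With these gains, (3) is $2n$-step quadratic under Assumption 2, and solves quadratic problems in $2n$ rounds. Conversely, on a tree of diameter $d$, any gains with $(I-DH)^\nu=0$ have $\nu\ge d+1$.*

Since $\nu$-step quadratic convergence implies $(I-DH)^\nu=0$, a path requires $\nu\ge n$. The constant in the quadratic estimate still depends on the problem. The proof is in Appendix E.

Finally, we ask whether the gains could be learned by a smooth time-invariant law. An *adaptive rule* is a recursion $s_{k+1}=\Psi_F(s_k)$ in a finite-dimensional space, with a $C^1$ output $x_k=\pi(s_k)$. One iteration makes a fixed finite list of calls. Each call returns $f_i(y)$, $\nabla f_i(y)$ or $\nabla^2f_i(y)v$ for a prescribed agent $i$. The arguments of the calls and the new state are fixed $C^1$ functions of $s_k$ and the earlier answers. Memory size and communication are unrestricted.

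Let $s_*$ be a fixed point with output $x_*$. The rule *recovers superlinearly* at $s_*$ if, for all small $b$, its run from $s_*$ on $F(x)-b^\top x$ has outputs within $\epsilon_k\|b\|$ of the new minimizer. Here $\epsilon_k$ is independent of $b$, and $\epsilon_k^{1/k}\to0$.

**Theorem 4.** *Let the $f_i$ be quadratic with Hessian eigenvalues in $(m,M)$, and let $s_*$ be such a fixed point. Suppose agent $1$ computes fewer than $p$ Hessian–vector products per iteration. Then there is a smooth, compactly supported $\varphi$ such that replacing $f_1$ by $f_1+t\varphi$ preserves Assumptions 1 and 2, $x_*$ and $s_*$ for all small $t$, while the rule recovers superlinearly for at most finitely many of these $t$.*

Newton's method uses $p$ products per agent and recovers superlinearly, so the threshold is sharp in this model. The theorem covers the $K$-round method of [1] for $K\le p$, with any smooth time-invariant adaptation of its step sizes. Its proof is in Appendix F.

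**Numerical example.** Take $n=p=2$, $\nabla^2f_i=I$, $w_{ij}=1/2$ and $\lambda=1/8$. Then

$$H=\begin{pmatrix}5I&-4I\\-4I&5I\end{pmatrix},$$

and the best scalar step size gives the linear rate $0.8$. Choose instead

$$D_1=\frac1{15}\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad D_2=D_1^\top .$$

When $\mathbb R^2$ is identified with $\mathbb C$, $DH$ becomes a complex $2\times2$ matrix with trace $2$ and determinant $1$. Hence (3) finds $x_*$ in two rounds, for all linear terms and all starting points.

**Conclusion.** Local superlinear convergence for (2) does not require a growing inner loop. For $p\ge2$, it is attained by DGD itself with constant nonsymmetric gains tuned to the Hessian. It remains open whether such gains can be found efficiently with moderate transients, and whether (5) is attainable on every network for every $\lambda$.

## Appendix A. Nilpotency and convergence

**Lemma 1.** *Let a $C^1$ map $\Theta$ fix $x_*$, and put $J=\Theta'(x_*)$. Its iteration is locally superlinear if and only if $J$ is nilpotent. If $J^\nu=0$ and $\Theta'$ is bounded and Lipschitz, the iteration is $\nu$-step quadratic. If $J^\nu=0$ and $\Theta$ is affine, it reaches $x_*$ in $\nu$ steps.*

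*Proof.* Differentiating the superlinear bound at $x_0=x_*$ gives $\|J^k\|\le\epsilon_k$, so $J$ has spectral radius zero.

Conversely, let $J^\nu=0$. Then $\|\Theta^\nu(x)-x_*\|\le\omega(\|x-x_*\|)\|x-x_*\|$, where $\omega$ is nondecreasing and tends to zero at zero. Choose $\rho>0$ with $\omega(\rho)\le1/2$. For $\|x_0-x_*\|\le\rho$,

$$\|x_{j\nu}-x_*\|\le\|x_0-x_*\|\prod\nolimits_{l<j}\omega(2^{-l}\rho).$$

The product decays faster than every geometric sequence, and the intermediate iterates lose only a constant factor.

If $\Theta'$ is bounded and Lipschitz, so is $(\Theta^\nu)'$. This derivative vanishes at $x_*$, which gives the quadratic estimate. The affine case is immediate. ∎

## Appendix B. Transversal nilpotent matrices

We first make $GH$ nilpotent for a block-diagonal $G$, in a way that survives perturbation. We then shift the spectrum and rescale. This strategy comes from the nilpotent-Jacobian and nilpotent-centralizer methods for sign patterns [10, 11], and the transversality criterion is Arnold's [12]. Our task is to construct $G$ for a prescribed $H$.

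Let $\mathcal S$ be a linear space of real $k\times k$ matrices. Call $A$ *$\mathcal S$-transversal* if

$$\mathcal S+\{ZA-AZ:Z\in\mathbb R^{k\times k}\}=\mathbb R^{k\times k}.$$

This condition is open in $A$. Equivalently, zero is the only $Y$ that commutes with $A$ and satisfies $\operatorname{tr}(Y\Delta)=0$ for all $\Delta\in\mathcal S$.

**Lemma 2.** *(a) If $A$ is $\mathcal S$-transversal, then for every small $R$ there are $\Delta\in\mathcal S$ and an invertible $g$ with $A+\Delta+R=gAg^{-1}$. They can be chosen so that $\Delta\to0$ and $g\to I$ as $R\to0$.*

*(b) The map $\Delta\mapsto\det(zI-A-\Delta)$, from $\mathcal S$ to the monic polynomials of degree $k$, is a submersion at zero if and only if $A$ is cyclic and $\mathcal S$-transversal.*

*Proof.* For (a), the map $(Z,\Delta)\mapsto e^ZAe^{-Z}-A-\Delta$ is a submersion at zero.

For (b), Newton's identities show that the map is a submersion exactly when the functionals $\operatorname{tr}(A^j\Delta)$, $0\le j<k$, are independent on $\mathcal S$. This forces $A$ to be cyclic. The matrices commuting with a cyclic $A$ are the polynomials in $A$, so independence is then the same as transversality. ∎

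Let $H$ be symmetric positive definite with a given partition, and let $\mathcal D$ be the space of block-diagonal matrices. Call $G\in\mathcal D$ a *seed* if $GH$ is nilpotent and $\mathcal DH$-transversal.

Given a seed, Lemma 2(a) with $R=-\tau I$ and small $\tau\ne0$ gives $G'\in\mathcal D$ such that $G'H-\tau I$ is similar to $GH$. With $D=G'/\tau$,

$$(GH)^\nu=0\quad\Longrightarrow\quad(I-DH)^\nu=0. \tag{B1}$$

We construct seeds one block at a time. Separate the last block, writing $G=G_0\oplus G_1$ and $H=\left(\begin{smallmatrix}H_{00}&H_{01}\\H_{10}&H_{11}\end{smallmatrix}\right)$. Define

$$B=H_{00}^{-1}H_{01},\quad \Sigma=H_{11}-H_{10}B,\quad C=\Sigma^{-1}H_{10},\quad A=G_0H_{00},\quad T=G_1\Sigma .$$

The matrix $T$ can be chosen freely. With $U=\left(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right)$, direct multiplication gives

$$X:=UGHU^{-1}=U(A\oplus T)\begin{pmatrix}I&0\\C&I\end{pmatrix}=\begin{pmatrix}A+BTC&BT\\TC&T\end{pmatrix}. \tag{B2}$$

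Suppose $A$ is invertible, of order $k$, and $\ker T\subseteq\operatorname{im}T$. Then

$$\ker X=0\oplus\ker T\ \subseteq\ \operatorname{im}X=\mathbb R^k\oplus\operatorname{im}T.$$

Let $X'$ be the map induced by $X$ on $\operatorname{im}X/\ker X$. Call a variation *restricted* if it varies $G_0$ block-diagonally and varies $T$ by a matrix that vanishes on $\ker T$ and takes values in $\operatorname{im}T$. Restricted variations induce a linear space $\mathcal S'$ of maps on the same quotient.

**Lemma 3.** *In this situation, if $(X')^\nu=0$ and $X'$ is $\mathcal S'$-transversal, then $G$ is a seed and $(GH)^{\nu+2}=0$.*

*Proof.* The map $X^\nu$ sends $\operatorname{im}X$ into $\ker X$, so $X^{\nu+2}=0$.

Let $Y$ commute with $X$ and satisfy $\operatorname{tr}(Y\,\delta X)=0$ for all block-diagonal variations of $G$. We must show that $Y=0$.

The matrix $Y$ preserves $\ker X$ and $\operatorname{im}X$, and induces a map $Y'$ commuting with $X'$. A restricted variation $\delta X$ vanishes on $\ker X$ and takes values in $\operatorname{im}X$. Therefore $\operatorname{tr}(Y\,\delta X)=\operatorname{tr}(Y'\,\delta X')$. Transversality gives $Y'=0$, that is, $XYX=0$.

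Put $Z=XY=YX$. Since $XZ=ZX=0$, the upper block row and the left block column of $Z$ vanish.

Let $P=\binom BI$ and $Q=(C\ \ I)$, so that $X=(A\oplus0)+PTQ$. Arbitrary variations of $T$ give $QYP=0$. Hence

$$ZP=XYP=(A\oplus0)YP.$$

The left side has zero upper block and the right side has zero lower block, so both vanish. The subspaces $\operatorname{im}P$ and $\mathbb R^k\oplus0$ span the whole space, and thus $Z=0$.

Because $A$ is invertible, the upper block of $YP$ vanishes. Its lower block then equals $QYP=0$. Finally, $YX=0$ shows that $Y$ vanishes on $\mathbb R^k\oplus0$. Hence $Y=0$. ∎

When $\ker T=\operatorname{im}T$, we simply have $X'=A+BTC$.

## Appendix C. Proof of Theorem 1

If $D$ is symmetric, $I-DH$ is similar to the symmetric matrix $I-H^{1/2}DH^{1/2}$. Nilpotency would force $D=H^{-1}$. This is impossible, because the network has an edge and so $H$ is not block diagonal. Lemma 1 gives the negative assertions.

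For the positive assertions, it suffices by (B1) and Lemma 1 to construct seeds. We need one fact about polynomials.

**Lemma 4.** *Let $k_1,\dots,k_r$ be positive integers with sum $k$. There are nonzero real numbers $t_1,\dots,t_r$ with the following property. On tuples of real monic polynomials of degrees $k_s$, the map*

$$\psi(q_1,\dots,q_r)=\Big(\prod_s q_s\Big)\Big(1-\sum_s\frac{t_s}{q_s}\Big)$$

*takes the value $z^k$ at a point where its derivative is invertible and every $q_s(0)\ne0$.*

*Proof.* For $r=1$, take $t_1=1$ and $q_1=z^k+1$.

For the induction step, put $k'=k-k_r$. The inverse function theorem parametrizes the first $r-1$ polynomials by their value $\phi$ under the previous map, for $\phi$ near $z^{k'}$. Let $\Pi_\phi$ be their product, and let $\pi_0=\Pi_{z^{k'}}(0)\ne0$. The new map is $\phi q_r-t_r\Pi_\phi$.

Substitute

$$t_r=-\rho^k/\pi_0,\qquad z=\rho\zeta,\qquad \phi(z)=\rho^{k'}\tilde\phi(\zeta),\qquad q_r(z)=\rho^{k_r}\tilde q(\zeta).$$

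After division by $\rho^k$, the map tends locally in $C^1$ to $\tilde\phi\tilde q+1$ as $\rho\to0$.

The polynomial $\zeta^k-1$ has coprime real monic factors of degrees $k'$ and $k_r$, both with nonzero constant terms. Multiplication has invertible derivative at coprime monic factors. This solution therefore persists for small $\rho>0$. ∎

*Step 1: ordering the blocks.* Since $p\ge2$, we may refine the partition into blocks of sizes two and three. Join two blocks when the corresponding block of $H$ is nonzero. Components can be treated separately, so assume this graph is connected. For a set $S$ of blocks, $H_S$ denotes the principal submatrix.

Give the whole set any root. Given a connected set $S$ with root $j$, let $S_1,\dots,S_r$ be the components of $S\setminus\{j\}$. Each matrix $H_{S_s}^{-1}H_{S_s,j}$ is nonzero. Choose $i\in S_s$ at which it has a nonzero block $E_i$, make $i$ the root of $S_s$, and call $i$ a child of $j$. Continue recursively. Let $\Sigma_j$ be the Schur complement in $H_S$ associated with its root $j$.

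In each block choose nonzero vectors $u_j\perp v_j$ such that, for every child $i$ of $j$,

$$u_i^\top E_iv_j\ne0,\qquad u_j^\top\Sigma_j^{-1}E_i^\top\Sigma_iv_i\ne0. \tag{C1}$$

To do so, write $u_j=\Omega_jv_j$ with $\Omega_j$ skew-symmetric. Each requirement excludes only the zero set of a nonzero polynomial in the entries of the $\Omega_j$ and $v_j$.

*Step 2: the induction claim.* For each rooted set $(S,j)$, we construct a seed $G$ for $H_S$. In the notation (B2), with block $j$ last, it will satisfy

$$\det A\ne0,\qquad\ker T=\mathbb Rv_j,\qquad\operatorname{im}T=u_j^\perp.$$

These conditions give $\det A\cdot\operatorname{adj}T=\vartheta v_ju_j^\top$ with $\vartheta\ne0$. We also require that either sign of $\vartheta$ can be obtained.

Let $\iota_j$ be the inclusion of block $j$. Taking adjugates in (B2) gives

$$\operatorname{adj}(GH_S)=\vartheta\,H_S^{-1}\iota_j\Sigma_jv_ju_j^\top\iota_j^\top. \tag{C2}$$

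If $S=\{j\}$, take $T$ to be a single nilpotent Jordan block with the required kernel and image. Transversality is automatic. Changing the sign of one superdiagonal entry changes the sign of $\vartheta$.

*Step 3: joining the components.* Suppose the claim holds for $S_1,\dots,S_r$. Their seeds give nilpotent matrices $A_s^0$ of orders $k_s\ge2$. Each has corank one and is therefore cyclic.

Put $b=Bv_j$ and $c^\top=u_j^\top C$, and split these vectors into components $b_s,c_s$. By (C1) and (C2),

$$\theta_s=c_s^\top\operatorname{adj}(-A_s^0)b_s$$

is nonzero, and we may choose its sign.

Take $t_s$ from Lemma 4, and fix either sign for a small parameter $\varepsilon$. Choose the seeds so that $t_s/(\varepsilon\theta_s)>0$. Define $\sigma_s>0$ by $\varepsilon\theta_s\sigma_s^{k_s-1}=t_s$. Then $\sigma_s\to\infty$ as $\varepsilon\to0$.

By Lemma 2(b), there is a smooth family $A_s^0[q]\in\mathcal DH_{S_s}$ through $A_s^0$ with characteristic polynomial $q$, for $q$ near $z^{k_s}$. For $q_s$ in a bounded set and small $\varepsilon$, define

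$$A_s=\sigma_sA_s^0\big[\sigma_s^{-k_s}q_s(\sigma_s\,\cdot)\big],\qquad A=\bigoplus_sA_s.$$

Then $\det(zI-A_s)=q_s$, and the rank-one determinant formula gives

$$\det(zI-A-\varepsilon bc^\top)=\Big(\prod_sq_s\Big)\Big(1-\sum_s\frac{\varepsilon c_s^\top\operatorname{adj}(zI-A_s)b_s}{q_s}\Big).$$

The $s$th numerator equals

$$\frac{t_s}{\theta_s}\,c_s^\top\operatorname{adj}\big(zI/\sigma_s-A_s/\sigma_s\big)b_s.$$

It tends to the constant $t_s$, locally in $C^1$ as a function of $q_s$. Hence the solution in Lemma 4 persists for small $\varepsilon$.

We obtain $A$ for which $A'=A+\varepsilon bc^\top$ is nilpotent. By Lemma 2(b), $A'$ is cyclic and transversal under the allowed variations of $A$. Moreover, $\det A$ has a nonzero limit that does not depend on the sign of $\varepsilon$.

If block $j$ has size two, take $T=\varepsilon v_ju_j^\top$. Then $X'=A'$, and Lemma 3 gives a seed. Here $\vartheta=-\varepsilon\det A$ can have either sign.

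*Step 4: a root of size three.* Fix $\varepsilon$ and $A$ from Step 3. Take a unit vector $w$ orthogonal to $u_j$ and $v_j$, and set

$$T=(v_j\ \ w)\begin{pmatrix}\varepsilon&\alpha\\\beta&t\end{pmatrix}(u_j\ \ w)^\top.$$

With $\hat b=Bw$ and $\hat c^\top=w^\top C$, the map induced by $X$ on $\mathbb R^k\oplus(u_j^\perp/\mathbb Rv_j)$ is

$$X'=\begin{pmatrix}A&0\\0&0\end{pmatrix}+\begin{pmatrix}b&\hat b\\0&1\end{pmatrix}\begin{pmatrix}\varepsilon&\alpha\\\beta&t\end{pmatrix}\begin{pmatrix}c^\top&0\\\hat c^\top&1\end{pmatrix}.$$

At $\alpha=t=0$, its last column vanishes and its upper left block is $A''=A+(\varepsilon b+\beta\hat b)c^\top$. For small $\beta\ne0$, Lemma 2(a) lets us adjust $A$ slightly so that $A''$ is still nilpotent, cyclic and transversal. Variations of $A$ then control every nonleading coefficient of $\det(zI-X')$ except the constant term.

At this point,

$$d(\det X')=-\beta\,c^\top\operatorname{adj}(A'')\,(b\,d\alpha+\hat b\,dt).$$

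Before the adjustment, $0\ne\det A=-\varepsilon c^\top\operatorname{adj}(A')b$. Thus $c^\top\operatorname{adj}(A'')b$ stays away from zero as $\beta\to0$. The characteristic polynomial of $X'$ is therefore a submersion in $(A,\alpha)$.

The implicit function theorem gives a curve of nilpotent, transversal matrices $X'$ parametrized by $t$. Along it, $\alpha=-\varrho t+O(t^2)$, where

$$\varrho=\frac{c^\top\operatorname{adj}(A'')\hat b}{c^\top\operatorname{adj}(A'')b}$$

is bounded as $\beta\to0$. Fix $\beta$ small enough that $\varepsilon+\beta\varrho\ne0$. Then

$$\varepsilon t-\alpha\beta=(\varepsilon+\beta\varrho)t+O(t^2)$$

takes both signs for small $t\ne0$.

For these $t$, the matrix $A$ is invertible and $T$ has the required kernel and image. By the Cauchy–Binet formula, $\operatorname{adj}T$ is a fixed nonzero multiple of $(\varepsilon t-\alpha\beta)v_ju_j^\top$. Variations of $A$ and $\alpha$ are restricted, so Lemma 3 gives seeds with both signs of $\vartheta$. This completes the induction. ∎

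## Appendix D. Proofs of Theorem 2 and its consequences

*Proof of Theorem 2.* We use a degree argument, in the spirit of [5]. The degree count for products of real quadratics is the one in the real proof of the fundamental theorem of algebra due to Pukhlikov and Pushkar' [13].

To the polynomial $(z-\alpha)^2-\delta$, associate the matrix

$$\begin{pmatrix}\alpha&\operatorname{sgn}(\delta)\sqrt{|\delta|}\\\sqrt{|\delta|}&\alpha\end{pmatrix}.$$

This matrix is normal, depends continuously on the polynomial, and has it as characteristic polynomial. To $z-\alpha$, associate the scalar $\alpha$.

Let $\theta\in\mathbb R^N$ list the coefficients of $h=\lfloor N/2\rfloor$ monic quadratics, and of one monic linear polynomial if $N$ is odd. Let $D(\theta)$ be the direct sum of the associated matrices. Then $\|D(\theta)\|\to\infty$ as $\|\theta\|\to\infty$. Identifying monic polynomials with $\mathbb R^N$, define

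$$\chi_t(\theta)=\det\big(zI-D(\theta)H^{(t)}\big),\qquad H^{(t)}=(1-t)I+tH,\quad 0\le t\le1.$$

We claim that this homotopy is proper. Otherwise, along some sequence, $\|D\|\to\infty$ while the eigenvalues of $DH^{(t)}$ remain bounded. A limit of $D/\|D\|$ is then a nonzero normal matrix $\bar D$ such that $\bar D\bar H$ is nilpotent, where $\bar H+\bar H^\top\succ0$.

The space $V=\operatorname{im}\bar D=(\ker\bar D)^\perp$ is invariant under $\bar D\bar H$. If $v\in V$ and $\bar D\bar Hv=0$, then $\bar Hv\perp V$. Thus $v^\top\bar Hv=0$, and $v=0$. A nilpotent map cannot be injective on a nonzero invariant space, so the claim follows. The same argument proves the asserted uniform bound.

The map $\chi_0$ is polynomial multiplication. Consider a product of $h$ distinct irreducible real quadratics, multiplied by $z$ if $N$ is odd. It has exactly $h!$ preimages.

The derivative is invertible at each preimage. Indeed, if $\sum_i\delta q_i\prod_{j\ne i}q_j=0$, coprimality gives $q_i\mid\delta q_i$. Since $\delta q_i$ has lower degree, it vanishes. The preimages differ by permutations of pairs of coordinates, which preserve orientation. They therefore all have the same sign, and $\chi_0$ has Brouwer degree $\pm h!$.

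Degree is invariant under proper homotopies. Hence $\chi_1$ has nonzero degree and is surjective. ∎

*Proof of Corollary 1.* We have $e_{k+1}=(I-D\bar H_k)e_k$, where $\bar H_k=\int_0^1\nabla^2F(x_*+te_k)\,dt$. By Theorem 2, the gains and these factors are bounded in terms of $N,m,a$. Within period $j$, it follows that

$$\|\bar H_k-H_j\|\le\|H-H_j\|+c'L\|e_{jN}\|,$$

where $c'$ depends only on $N,m,a$. Replacing the $N$ factors one at a time by $I-DH_j$, whose $N$th power vanishes, proves (4).

For the stated choice of $H_j$, we have $\|H_j-H\|\le L\|e_{\tau_jN}\|$. If $4cL\|e_0\|\le1$, induction shows that every period halves the error. The contraction factor in period $j$ is then at most $(2^{-\tau_j}+2^{-j})/4$, which tends to zero. ∎

*Proof of Remark 2.* The equation $\Phi=0$ says that $r=0$ and $\mathcal Bx=0$. These are the optimality conditions of (1). The multiplier is unique because $\mathcal B^\top$ is injective.

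Let $A=\operatorname{diag}(\nabla^2f_i(x^i))$. For a direction $(\xi,\upsilon)\ne0$, put $\zeta=\mathcal B^\top\upsilon$. Since $A^2\preceq MA$, the quadratic form of $\Phi'$ is

$$\xi^\top A\xi+\frac{\zeta^\top A\xi+\|\zeta\|^2}{M}\ \ge\ \frac12\xi^\top A\xi+\frac{\|\zeta\|^2}{2M}>0.$$

Padding adds a positive diagonal block. Theorem 2 and Lemma 1 now apply. ∎

## Appendix E. Proof of Theorem 3

Number the agents so that every set $[k]=\{1,\dots,k\}$ is connected. For $k<n$, let $E_k$ be block $k$ of $H_{[k]}^{-1}H_{[k],k+1}$. Let $\Sigma_k$ be the Schur complement associated with the last block of $H_{[k]}$.

*Step 1: before padding, every $E_k$ is invertible.* Suppose first that the network is a tree. We show that every block of $H^{-1}$ is invertible. It suffices to prove that $\xi=0$ whenever $H\xi$ is supported at an agent $i$ and $\xi^j=0$ for some $j$.

If $j=i$, then $\xi^\top H\xi=0$. Otherwise, positive definiteness forces $\xi$ to vanish on the components of the tree without $j$ that do not contain $i$. Block row $j$ then forces $\xi$ to vanish at the neighbor of $j$ toward $i$. Induction on the distance finishes the argument.

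The same reasoning applies to $H_{[k]}$. Agent $k+1$ has exactly one neighbor in $[k]$, so $E_k$ is a nonzero multiple of a block of $H_{[k]}^{-1}$.

On a general network, $\lambda H$ differs from $(I-W)\otimes I_p$ by at most $\lambda M$ in norm. For $k<n$, the matrix $W_{[k]}$ is irreducible and substochastic, with at least one row sum below one. Hence $(I-W_{[k]})^{-1}$ has positive entries. As $\lambda\to0$, $E_k$ therefore tends to a negative multiple of $I_p$, at a rate depending only on $W$ and $M$. This gives $\lambda_0$.

Padding replaces $E_k$ by $E_k\oplus0$. Writing $2q$ for the resulting block size, we have $\operatorname{rank}E_k\ge q$ in all cases.

*Step 2: a seed of index at most $2n$.* Choose $q$-dimensional subspaces $V_1,\dots,V_n$ such that

$$V_k\oplus E_kV_{k+1}=\mathbb R^{2q},\qquad V_{k+1}\oplus\Sigma_{k+1}^{-1}E_k^\top\Sigma_kV_k=\mathbb R^{2q}. \tag{E1}$$

Each condition is the nonvanishing of a determinant in the entries of bases of the subspaces. By the rank bound, none of these determinants is identically zero. All the conditions can thus be met together.

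We construct a seed $G$ for $H_{[k]}$ with $(GH_{[k]})^{2k}=0$. Its first $k-1$ blocks will be invertible, and its last block $G_k$ will satisfy

$$\ker(G_k\Sigma_k)=\operatorname{im}(G_k\Sigma_k)=V_k.$$

For $k=1$, any block with this property is a seed.

Given the seed for $k$, put $A_0=GH_{[k]}$. Then

$$\ker A_0=H_{[k]}^{-1}\iota_k\Sigma_kV_k,\qquad \operatorname{im}A_0=\{\xi:\xi^k\in V_k\}.$$

Use (B2) for $H_{[k+1]}$. Take $T=\varepsilon T_0$, where $\ker T_0=\operatorname{im}T_0=V_{k+1}$, and put $R=BT_0C$.

The second condition in (E1) shows that $T_0C$ maps $\ker A_0$ bijectively onto $V_{k+1}$. The first shows that $B$ maps $V_{k+1}$ bijectively onto a complement of $\operatorname{im}A_0$. Therefore

$$\xi\in\ker A_0,\quad R\xi\in\operatorname{im}A_0\quad\Longrightarrow\quad\xi=0. \tag{E2}$$

Lemma 2(a) gives $A\in\mathcal DH_{[k]}$ with $A+\varepsilon R=gA_0g^{-1}$, where $g\to I$ as $\varepsilon\to0$.

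This $A$ is invertible for small $\varepsilon\ne0$. Otherwise, along a sequence $\varepsilon\to0$, there would be unit vectors with $A_0\xi_\varepsilon=\varepsilon g^{-1}Rg\,\xi_\varepsilon$. A limit of these vectors would contradict (E2).

Now $X'=A+\varepsilon R$ satisfies $(X')^{2k}=0$, and it is transversal by openness. Lemma 3 completes the induction. Equation (B1) gives (5), and Lemma 1 gives the convergence assertions.

*Step 3: the lower bound.* If $J=I-DH$ satisfies $J^\nu=0$, then

$$H^{-1}=\sum\nolimits_{k=0}^{\nu-1}J^kD.$$

The right side has zero blocks between agents at distance at least $\nu$. On a tree, Step 1 shows that no block of $H^{-1}$ vanishes, with or without padding. Hence $\nu\ge d+1$. ∎

## Appendix F. Proof of Theorem 4

Consider the calls made during one iteration at $s_*$. Choose a unit vector $u\in\mathbb R^p$ orthogonal to the directions in all Hessian–vector calls of agent $1$. Choose a smooth, compactly supported $\chi$ that equals one near $x_*^1$ and vanishes near every other point queried by that agent. Put

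$$\varphi(y)=\tfrac12\chi(y)\big(u^\top(y-x_*^1)\big)^2.$$

Replacing $f_1$ by $f_1+t\varphi$ changes none of the answers at $s_*$, and leaves the gradient at $x_*$ unchanged. Thus $s_*$ and $x_*$ are preserved. Both assumptions hold for small $t$. The Hessian at $x_*$ becomes $H+t\hat u\hat u^\top$, where $\hat u=(u,0,\dots,0)$.

Add the linear term $-\beta\hat u^\top x$. Let $J_t$ and $g_t$ be the derivatives of the update with respect to the state and to $\beta$, at $(s_*,0)$. All intermediate values there are independent of $t$, and the derivative of each oracle map is affine in $t$. By the chain rule, $J_t$ and $g_t$ are polynomials in $t$. So is

$$y_k(t):=\frac{\partial x_k}{\partial\beta}\Big|_{\beta=0}=\pi'(s_*)\sum\nolimits_{j<k}J_t^jg_t.$$

Suppose the rule recovers superlinearly for a given $t$. Differentiating the defining bound at $\beta=0$ gives

$$\|y_k(t)-(H+t\hat u\hat u^\top)^{-1}\hat u\|\le\epsilon_k.$$

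The differences $\pi'(s_*)J_t^kg_t$ then decay faster than every geometric sequence.

Let $\ell$ be the state dimension, and split $J_t$ into its nilpotent and invertible parts. The nilpotent part contributes nothing for $k\ge\ell$. The contribution of the invertible part obeys a linear recurrence with an invertible companion matrix, so it can decay this fast only if it is zero. Thus $y_k(t)$ is constant for $k\ge\ell$, and

$$\hat u^\top y_\ell(t)=\frac{\gamma}{1+t\gamma},\qquad\gamma=\hat u^\top H^{-1}\hat u>0.$$

A polynomial can agree with this function at only finitely many values of $t$. ∎
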